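\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\e}{\epsilon}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem*{informaltheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\title{The Locality of Adversarial Consistency for Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes classifier at a point depends only on the data at that point. We determine how far an adversarially robust classifier has to look. For $\ell_p$ attacks of radius $\e$ in $\Rset^d$, consider rules that use only the data within distance $L$ of the test point. We prove that the largest fraction of the optimal robust accuracy that such a rule can guarantee is $\exp(-\Theta(d\e/L))$, even with unlimited data and computation. In particular, adversarial training with local updates needs $\Omega(d)$ rounds, whichever loss it uses. For $p>1$ and every margin loss, we also find the exact limit of the excess surrogate risk of local rules at intermediate ranges. This limit is zero for convex losses, and it is at least the gap whose positivity characterizes adversarial consistency. Consistent losses therefore require range $d\e$. For $p\geq 2$, a convex loss followed by one globally tuned threshold requires only range $\sqrt d\,\e$, and this order is optimal for $\ell_\infty$ attacks.
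\end{abstract}

\section{Introduction}

Classifiers that are accurate on clean inputs can often be defeated by small perturbations \cite{Biggio,Szegedy}. The standard defense, adversarial training \cite{Madry}, minimizes a surrogate loss evaluated at the worst point of an $\e$-ball around each example. The basic theoretical question about any such method is whether it reaches the optimal robust accuracy once data are plentiful.

Without an adversary, questions of this kind are answered one point at a time, because the Bayes classifier at $x$ depends only on the label probabilities at $x$. This is why local averaging is universally consistent \cite{Stone}, and why the consistency of a surrogate loss can be read off from a one-dimensional minimization \cite{BJM}.

Frank and Niles-Weed \cite{FNW} recovered a criterion of the same form in the adversarial setting. A margin loss $\phi$ is adversarially consistent exactly when the gap
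\begin{equation}\label{eq:gap}
\phi(0)-\inf_\alpha \tfrac12\big(\phi(\alpha)+\phi(-\alpha)\big)
\end{equation}
is positive, which excludes every convex loss. Their proof passes to the distribution of optimal attacks, where the problem is pointwise again. However, the optimal attack is a global object, and their theorem concerns sequences that already minimize the risk over all of $\Rset^d$. It leaves open what a procedure must do to produce such a sequence.

Two examples interact only when they are within $2\e$ of each other. One might therefore expect the data within a few multiples of $\e$ to determine a good prediction, and a consistent loss to let a few rounds of training find it. We show that both expectations fail, and we identify the correct scale. Say that a rule has \emph{range} $L$ if its prediction at $x$ uses only the data within distance $L$ of $x$.

\textbf{Our Contributions:}
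\begin{itemize}
\item In Section~\ref{sec:range} we determine what rules of a given range can achieve.
\begin{informaltheorem}
Under $\ell_p$ attacks of radius $\e$ in $\Rset^d$, for any $1\leq p\leq\infty$, the largest fraction of the optimal robust accuracy that a rule of range $L\geq4\e$ can guarantee is $\exp(-\Theta(d\e/L))$.
\end{informaltheorem}
Thus no rule of bounded range is adversarially consistent. Training with local updates needs $\Omega(d)$ rounds, even with exact attacks and a consistent loss.

\item In Section~\ref{sec:price} we ask which surrogate risks can be minimized locally. For $p\geq2$ and $\sqrt d\,\e\ll L\ll d\e$, the minimax excess $\phi$-risk converges to an explicit number $\Gamma(\phi)$. This number is zero for convex losses and is at least \eqref{eq:gap} for all losses. The quantity that makes a loss consistent is also an error that no optimizer of range $o(d\e)$ can avoid in the worst case.

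\item In Section~\ref{sec:threshold} we show that one global decision changes the answer. The hinge loss followed by a tuned threshold has excess classification risk $O(\sqrt d\,\e/L)$ for $p\geq 2$. For $\ell_\infty$ attacks, no finite amount of global information improves this order.
\end{itemize}

The obstruction is severe at familiar parameter values. Take $32\times32$ color images and $\ell_\infty$ attacks of radius $8/255$. Consider any rule of range less than $64/255$. There is a distribution on $8$-bit images where this rule has robust accuracy below $10^{-32}$, while a constant classifier has robust accuracy at least $1/2$.

To our knowledge, these are the first sharp bounds on the range needed for robust classification. They are worst-case statements about local rules. They do not limit models that generalize over long distances, as deep networks may. They show that some such mechanism is necessary.

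\section{Related Works}

Meunier et al.\ \cite{Meunier} showed that convex losses are not adversarially consistent. Their example, refined in \cite{FNW}, is a score that oscillates slightly around zero on a region where the two labels are tied. Frank related this failure to non-uniqueness of the optimal classifier \cite{FrankUnique} and proved linear surrogate risk bounds for consistent losses \cite{FrankBounds}. Our main lower bound shows that such oscillation can be forced on every rule of short range, whatever loss it uses. Li and Telgarsky \cite{LiTelgarsky} prove positive results for adversarial training of shallow networks, with bounds that depend on the complexity of a near-optimal predictor.

Bhattacharjee and Chaudhuri \cite{BC} study the robustness of local averaging rules. For general distributions they first apply adversarial pruning \cite{Yang}, which solves a vertex cover problem on the whole sample. Our results show that a long-range step of this kind cannot be removed. Randomized smoothing needs noise of size $\sqrt d\,\e$ per coordinate to certify $\ell_\infty$ robustness \cite{Blum,Kumar}. That barrier concerns one certification method, whereas ours concern the true robust risk of all local rules. Montasser, Hanneke and Srebro \cite{MHS} use the word ``local'' for a different restriction, namely learners that know the perturbation sets only at the training points. Hanneke and Shaeiri \cite{HS} recently showed that robustness has no distribution-free statistical cost for VC classes. The cost studied here is present even with infinite data.

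The closest earlier results come from distributed computing. Kuhn, Moscibroda and Wattenhofer \cite{KMW} bound the locality of covering problems. G\"o\"os and Suomela \cite{GS} show that approximating bipartite vertex cover on $n$ vertices requires range $\Omega(\log n)$. They interpolate between inputs until the output is balanced and then use an expander. We take from them the idea of balancing the output. Expanders cannot serve here, because they do not embed with low distortion in normed spaces of logarithmic dimension \cite{Naor}. We instead balance the rule at all points simultaneously by a fixed point argument, and we prove an isoperimetric inequality for locally generated random sets.

Our upper bounds adapt known tools. These are random ball carving \cite{CCGGP}, averaging of local solutions \cite{KMW}, the squared-cosine profile from work on parallel repetition and foams \cite{KORW,Raz}, and the coarea formula for adversarial risks \cite{BGM}. The lower bound in Section~\ref{sec:threshold} is an indistinguishability argument in the tradition of \cite{KMW}.

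\section{Problem Setup}

Section~\ref{sec:risks} recalls the adversarial risks, and Section~\ref{sec:local} defines local rules.

\subsection{Adversarial Risks}\label{sec:risks}

Fix $d\geq1$, $p\in[1,\infty]$ and $\e>0$. We write $\|\cdot\|$ for the $\ell_p$ norm and $B(x,r)$ for its closed balls, and we set $1/p=0$ when $p=\infty$. The data follow a Borel probability measure $P$ on $\Rset^d\times\{-1,+1\}$. A Borel score $f\colon\Rset^d\to\Rset$ predicts $\sgn f(x)$, with $\sgn 0=-1$. Its adversarial classification risk and adversarial surrogate risk are
\[
R^\e(f;P)=\int\sup_{x'\in B(x,\e)}\one_{\sgn f(x')\neq y}\,dP,\qquad
R^\e_\phi(f;P)=\int\sup_{x'\in B(x,\e)}\phi(yf(x'))\,dP .
\]
The integrands are universally measurable, and we use the same formulas for finite measures. The infima over $f$ are denoted $R^\e_*(P)$ and $R^\e_{\phi,*}(P)$. The \emph{robust accuracy} is $A^\e=1-R^\e$, and its optimal value is $A^\e_*=1-R^\e_*$. One of the two constant classifiers always has robust accuracy at least $1/2$.

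\begin{assumption}\label{as:phi}
The loss $\phi\colon\Rset\to[0,\infty)$ is continuous and non-increasing, and it tends to $0$ at $+\infty$.
\end{assumption}

For $\eta\in[0,1]$, set
\[
C_\phi(\eta,\alpha)=\eta\phi(\alpha)+(1-\eta)\phi(-\alpha),\qquad C^*_\phi(\eta)=\inf_\alpha C_\phi(\eta,\alpha).
\]
The function $C_\phi^*$ is concave and symmetric about $1/2$. A loss is \emph{adversarially consistent} if, for every $P$, all minimizing sequences of $R^\e_\phi$ also minimize $R^\e$. The theorem of \cite{FNW} states that this holds if and only if $C^*_\phi(1/2)<\phi(0)$.

\subsection{Local Rules}\label{sec:local}

We give a rule exact knowledge of the nearby distribution, and we allow it to randomize locally.

\begin{definition}
A \emph{rule} consists of a locally finite set $Z\subset\Rset^d$, independent uniform random variables $\xi=(\xi_z)_{z\in Z}$ called \emph{coins}, and a Borel score $f_P(x)=f_P(x,\xi)$ for each distribution $P$. The rule is \emph{$L$-local} if, for every $x$, the value $f_P(x,\xi)$ is determined by the restriction of $P$ to $B(x,L)\times\{-1,+1\}$ and by the coins $\xi_z$ with $z\in B(x,L)$.
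\end{definition}

The dependence on $x$, $d$ and $\e$ is arbitrary, and no continuity or efficiency is required. Kernel and histogram rules of bounded bandwidth are local. So is the rule that fits the Bayes classifier to data corrupted by bounded noise and then smooths it with the same noise. A rule that sees only the nearby points of a sample of Poisson size is also covered. Indeed, the samples in the cells of a fine grid can be generated from independent coins, at the cost of an arbitrarily small increase in $L$.

We study the quantities
\begin{align*}
\rho(L)&=\sup_{\text{rules}}\ \inf_P\ \frac{\EE A^\e(f_P;P)}{A^\e_*(P)},\\
\cE(L)&=\inf_{\text{rules}}\ \sup_P\ \big[\EE R^\e(f_P;P)-R^\e_*(P)\big],\\
\cE_\phi(L)&=\inf_{\text{rules}}\ \sup_P\ \big[\EE R_\phi^\e(f_P;P)-R^\e_{\phi,*}(P)\big],
\end{align*}
where the rules are $L$-local and the expectations are over the coins.

\section{The Range of Robust Classification}\label{sec:range}

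Our main result is the following.

\begin{theorem}\label{th:main}
For all $d\geq1$, $p\in[1,\infty]$ and $L\geq4\e$,
\[
\exp\Big(-\frac{5d\e}{L}\Big)\leq\rho(L)\leq\exp\Big(-\frac{d\e}{1040\,L}\Big)
\quad\text{and}\quad
\frac12\Big(1-\exp\Big(-\frac{d\e}{1040\,L}\Big)\Big)\leq\cE(L)\leq\frac{5d\e}{L}.
\]
In particular, $\cE(L)$ is within universal constant factors of $\min(1,d\e/L)$.
\end{theorem}

The impossibility proof has two steps. We first show that a locally generated random set loses almost all of its points when it is eroded by a small cube. It follows that, at a typical point, a local rule cannot have both a good chance of being robustly positive and a good chance of being robustly negative. We then choose the labels so that every point asks for the less likely of these two outcomes. Changing the labels changes the rule's output, so this choice requires a fixed point.

\subsection{Erosion of Local Random Sets}

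Let $s\geq1$ be an integer, and set
\[
h=\e d^{-1/p},\qquad V=\{0,h,\dots,(2s-1)h\}^d,\qquad N(v)=\{u\in V:\|u-v\|_\infty\leq h\}.
\]
Then $N(v)\subset B(v,\e)$. For $S\subset[d]$, let $N_S(v)$ consist of the points of $N(v)$ that agree with $v$ outside $S$. The \emph{erosion} of $W\subset V$ in the coordinates $S$ is
\[
W_S=\{v\in V:N_S(v)\subset W\}.
\]
Since $N(v)$ is a product set, $W_{S\cup\{i\}}=(W_S)_{\{i\}}$ for $i\notin S$. Let $\tau_i$ be the involution of $V$ that adds $sh$ to $v_i$ when $v_i<sh$ and subtracts $sh$ otherwise.

\begin{lemma}\label{lem:line}
For every $W\subset V$ and $i\in[d]$,
\[
|W|-|W_{\{i\}}|\geq\frac1s\,\big|\{v\in W:\tau_iv\notin W\}\big|.
\]
\end{lemma}

\begin{proof}
Consider one line of $V$ in direction $i$. It splits into $s$ pairs $\{v,\tau_iv\}$, so it contains at most $s$ points of the set on the right. If it contains any, then it meets both $W$ and its complement. It then contains a point of $W$ adjacent to a point outside $W$, and erosion removes this point. Summing over lines proves the claim.
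\end{proof}

The next lemma is the source of the factor $d$. Erosion in each of a constant fraction of the coordinates removes a new proportion of order $1/s$.

\begin{lemma}\label{lem:erosion}
Let $\zeta_1,\dots,\zeta_n$ be independent random variables, and assign to each $\zeta_j$ a location $z_j\in\Rset^d$. Let $W$ be a random subset of $V$. Suppose that for each $v$, the event $\{v\in W\}$ has probability at most $1/4$ and is determined by the $\zeta_j$ with $z_j\in B(v,L)$.
\begin{enumerate}
\item[(a)] If $s\geq64L/\e$, then $\EE|W_{[d]}|\leq e^{-d/(8s)}\,\EE|W|$.
\item[(b)] If $p=\infty$ and $s>2L/\e$, then $\EE|W_{[d]}|\leq\big(1-\frac{3}{4s}\big)^d\,\EE|W|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $S\subset[d]$. Write $X_v=\one_{v\in W_S}$, $a_v=\EE X_v\leq1/4$ and $a=\sum_va_v=\EE|W_S|$. For $i\notin S$, Lemma~\ref{lem:line} gives
\begin{equation}\label{eq:step}
a-\EE|W_{S\cup\{i\}}|\geq\frac1s\sum_v\EE\big[X_v(1-X_{\tau_iv})\big]
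\geq\frac1s\Big(\frac34a-\sum_v\Cov(X_v,X_{\tau_iv})\Big).
\end{equation}
Call an index $j$ \emph{relevant to $v$} if $z_j\in B(u,L)$ for some $u\in N_S(v)$. The variable $X_v$ is determined by the $\zeta_j$ with $j$ relevant to $v$. Note that every $u\in N_S(v)$ has $u_i=v_i$ for all $i\notin S$.

In case (b), the $i$-th coordinates of $v$ and $\tau_iv$ differ by $s\e>2L$, so no index is relevant to both. The covariances in \eqref{eq:step} vanish, and eroding the $d$ coordinates in turn proves (b).

For (a), assume $|S|<d/2$. We will find an $i\notin S$ for which the covariances in \eqref{eq:step} sum to at most $a/2$. Say that $j$ is \emph{$i$-far from $v$} if $|(z_j)_i-v_i|\geq sh/2$. If $j$ is relevant to $v$, then it is $i$-far from $v$ for at most $d/32$ coordinates $i\notin S$. Indeed, for $p<\infty$ the number of these coordinates is at most
\[
\Big(\frac{2L}{sh}\Big)^p=d\Big(\frac{2L}{s\e}\Big)^p\leq\frac d{32},
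\]
and for $p=\infty$ there are none.

Consider the martingale differences
\[
D_j(v)=\EE[X_v\mid\zeta_1,\dots,\zeta_j]-\EE[X_v\mid\zeta_1,\dots,\zeta_{j-1}].
\]
By independence, $D_j(v)=0$ unless $j$ is relevant to $v$. By orthogonality,
\[
\Cov(X_v,X_{v'})=\sum_j\EE[D_j(v)D_j(v')],\qquad\sum_j\EE D_j(v)^2\leq a_v .
\]
Let $Q_i(v)$ be the sum of $\EE D_j(v)^2$ over the indices $j$ that are $i$-far from $v$. The count above gives $\sum_{i\notin S}Q_i(v)\leq da_v/32$. More than $d/2$ coordinates lie outside $S$, so one of them satisfies
\[
\sum_vQ_i(v)\leq a/16 .
\]
Fix this $i$. Every index is $i$-far from at least one of $v$ and $\tau_iv$. The Cauchy--Schwarz inequality therefore gives
\[
\Cov(X_v,X_{\tau_iv})\leq\sqrt{Q_i(v)\,a_{\tau_iv}}+\sqrt{Q_i(\tau_iv)\,a_v}.
\]
Summing over $v$ and using Cauchy--Schwarz again bounds the total by $2\sqrt{(a/16)\,a}=a/2$.

Thus \eqref{eq:step} yields $\EE|W_{S\cup\{i\}}|\leq(1-\frac1{4s})\EE|W_S|$. Starting from $S=\emptyset$, we can repeat this step $\lceil d/2\rceil$ times. Since $W_{[d]}\subset W_S$ for every $S$, part (a) follows.
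\end{proof}

\subsection{Labels That Defeat a Local Rule}

For $\eta\in[0,1]^V$, let $P^\eta$ be the distribution in which $x$ is uniform on $V$ and the label at $v$ is $+1$ with probability $\eta_v$. All these distributions have the same feature marginal. The next result therefore holds even for rules that know this marginal everywhere.

\begin{prop}\label{prop:hard}
Let $L\geq\e$ and $s=\lceil64L/\e\rceil$. Every $L$-local rule satisfies
\[
\inf_{\eta}\ \EE A^\e(f_{P^\eta};P^\eta)\leq\frac12\exp\Big(-\frac{d\e}{1040\,L}\Big).
\]
If $p=\infty$, then for any integer $s>2L/\e$ the infimum is at most $\frac12\big(1-\frac3{4s}\big)^{d/2}$.
\end{prop}

\begin{proof}
Fix an integer $k\geq1$. Given $m\in[0,1]^V$, draw the $\eta_v$ independently of each other and of the coins, with $k\eta_v\sim\mathrm{Binomial}(k,m_v)$. Write $f=f_{P^\eta}$ and define
\[
I_v(m)=\Pr\big(f>0\text{ on all of }N(v)\big),\qquad
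O_v(m)=\Pr\big(f\leq0\text{ on all of }N(v)\big).
\]
Both probabilities are polynomials in $m$, however irregular the rule is. Hence the map
\[
m\mapsto\Big(\min\big(1,\max(0,\ m_v+O_v(m)-I_v(m))\big)\Big)_{v\in V}
\]
is continuous from $[0,1]^V$ to itself. By Brouwer's theorem it has a fixed point $m$, which we use from now on. At this point $O_v>I_v$ forces $m_v=1$, and $O_v<I_v$ forces $m_v=0$. In all cases,
\begin{equation}\label{eq:fixed}
m_vI_v+(1-m_v)O_v=\min(I_v,O_v)\leq\sqrt{I_vO_v}.
\end{equation}

The example $(v,+1)$ is robustly correct only if $f>0$ on $N(v)$, and $(v,-1)$ is robustly correct only if $f\leq0$ on $N(v)$. Moreover, $\EE|\eta_v-m_v|\leq1/(2\sqrt k)$. Averaging over $\eta$ and the coins, and then applying \eqref{eq:fixed} and Jensen's inequality, gives
\begin{equation}\label{eq:acc}
\EE_{\eta,\xi}A^\e(f;P^\eta)
\leq\frac1{|V|}\sum_v\big(m_vI_v+(1-m_v)O_v\big)+\frac1{2\sqrt k}
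\leq\Big(\frac1{|V|}\sum_vI_vO_v\Big)^{1/2}+\frac1{2\sqrt k}.
\end{equation}

To bound the last sum, generate a second score $f'$ from an independent copy of $(\eta,\xi)$, and set
\[
W=\{v\in V:f(v)>0\text{ and }f'(v)\leq0\}.
\]
If $\pi_v=\Pr(f(v)>0)$, then
\[
\Pr(v\in W)=\pi_v(1-\pi_v)\leq\tfrac14,\qquad\Pr(v\in W_{[d]})=I_vO_v .
\]
Assign the location $u$ to both copies of $\eta_u$, and the location $z$ to both copies of $\xi_z$. Only finitely many coins lie within distance $L$ of $V$. Because the rule is $L$-local, $W$ satisfies the hypotheses of Lemma~\ref{lem:erosion}. Part (a) gives
\[
\frac1{|V|}\sum_vI_vO_v\leq\frac14e^{-d/(8s)}.
\]
By \eqref{eq:acc}, some realization of $\eta$ has expected robust accuracy at most $\frac12e^{-d/(16s)}+1/(2\sqrt k)$. Letting $k\to\infty$ and using $s\leq65L/\e$ proves the first claim. The second follows in the same way from part (b).
\end{proof}

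The example in the introduction is the second bound with $d=3072$, $\e=8/255$ and $s=16$. The grid then consists of $8$-bit images, and $\frac12(61/64)^{1536}<10^{-32}$.

\subsection{A Matching Rule}

The bound is matched by solving the problem on overlapping balls and letting the coins decide which solution each point uses. We state this for a general bounded reward, so that it also applies to surrogate risks.

\begin{prop}\label{prop:patch}
Let $L\geq4\e$, let $\mathcal I\subset\Rset$ be an interval, and let $G\colon\mathcal I\times\{-1,+1\}\to[0,\infty)$ be bounded and Borel. For a Borel $f\colon\Rset^d\to\mathcal I$, define
\[
G^\e(f;P)=\int\inf_{x'\in B(x,\e)}G(f(x'),y)\,dP .
\]
There is an $\mathcal I$-valued $L$-local rule with $\EE G^\e(f_P;P)\geq e^{-5d\e/L}\sup_fG^\e(f;P)$ for every $P$.
\end{prop}

The proof is in Appendix~\ref{app:patch}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
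The upper bound on $\rho(L)$ and the lower bound on $\cE(L)$ follow from Proposition~\ref{prop:hard} and $A^\e_*\geq1/2$. The other two bounds follow from Proposition~\ref{prop:patch} with $G(\alpha,y)=\one_{\sgn\alpha=y}$, together with $1-e^{-t}\leq t$.
\end{proof}

\subsection{Rounds of Adversarial Training}

A \emph{training scheme with step range $b$} produces functions $F_0,F_1,\dots,F_T$ on $\Rset^d$, where $F_0$ does not depend on $P$. Their values may include a score and any auxiliary state. Round $t$ has two parts.
\begin{enumerate}
\item Each example $(x,y)$ is moved to a point of $B(x,\e)$. The law of this point is determined by $(x,y)$ and by $F_0,\dots,F_{t-1}$ on $B(x,\e)$. Let $P_t$ be the resulting distribution.
\item The value $F_t(x)$ is determined by $x$ and by the restrictions of $P_t$ and $F_0,\dots,F_{t-1}$ to $B(x,b)$.
\end{enumerate}
The output is a Borel score whose value at $x$ is a function of $F_T(x)$.

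For example, functional gradient descent with a kernel $K$ that vanishes beyond distance $b$ takes the step
\[
F_t(x)=F_{t-1}(x)-\lambda_t\int K(x,u)\,y\,\phi'\big(yF_{t-1}(u)\big)\,dP_t(u,y),
\]
with prescribed step sizes $\lambda_t$. Another example, for any $b>0$, is retraining to the exact Bayes classifier of all attacks found so far.

\begin{corollary}\label{cor:rounds}
For every $T$-round scheme with step range $b$, where $T\geq1$, the output satisfies
\[
\inf_PA^\e(f_P;P)\leq\frac12\exp\Big(-\frac{d\e}{1040\,T(b+2\e)}\Big).
\]
In particular, if $b=O(\e)$, then guaranteeing excess adversarial risk $\delta\leq1/4$ requires $T=\Omega(d/\delta)$.
\end{corollary}

\begin{proof}
The restriction of $P_t$ to $B(x,b)$ is determined by $P$ on $B(x,b+\e)$ and by $F_0,\dots,F_{t-1}$ on $B(x,b+2\e)$. By induction, $F_t(x)$ is determined by $P$ on $B(x,t(b+2\e))$. Now apply Proposition~\ref{prop:hard}.
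\end{proof}

\section{The Price of a Consistent Loss}\label{sec:price}

We now ask how well a local rule can minimize a surrogate risk. The answer is governed by
\[
\gamma_\phi(\alpha)=\inf_{\eta\in[0,1]}\big[C_\phi(\eta,\alpha)-C^*_\phi(\eta)\big],\qquad
\Gamma(\phi)=\sup_{\alpha\in\Rset}\gamma_\phi(\alpha).
\]
The number $\gamma_\phi(\alpha)$ measures how far the score $\alpha$ is from being optimal for any label probability. Taking $\eta\in\{0,1\}$ shows that $\Gamma(\phi)\leq\phi(0)$. Since $C^*_\phi$ is largest at $1/2$,
\[
\gamma_\phi(0)=\phi(0)-C^*_\phi(1/2).
\]
Thus the criterion of \cite{FNW} says exactly that $\gamma_\phi(0)>0$, and every adversarially consistent loss has $\Gamma(\phi)>0$.

In contrast, every convex loss has $\Gamma(\phi)=0$. To see this, take subgradients $g_+\in\partial\phi(\alpha)$ and $g_-\in\partial\phi(-\alpha)$. Both are non-positive, so $\eta g_+=(1-\eta)g_-$ for some $\eta\in[0,1]$. Then $\alpha$ minimizes $C_\phi(\eta,\cdot)$.

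For the rest of the paper, write $d_p=d^{\max(1/2,1/p)}$.

\begin{theorem}\label{th:price}
Let $\phi$ satisfy Assumption~\ref{as:phi}, and let $L\geq4\e$. For all $\alpha\in\Rset$ and $\beta>0$,
\[
\gamma_\phi(\alpha)-\frac{\phi(-|\alpha|)}2\,e^{-d\e/(1040L)}
\leq\cE_\phi(L)\leq
\phi(\beta)+\min\Big\{5\phi(-\beta)\frac{d\e}L,\ \ \Gamma(\phi)+\pi\phi(-\beta)\frac{d_p\e}L\Big\}.
\]
Consequently, for fixed $\phi$ and along any sequence of parameters,
\[
\cE_\phi(L)\longrightarrow
\begin{cases}
\Gamma(\phi)&\text{if }L/(d_p\e)\to\infty\text{ and }L/(d\e)\to0,\\
0&\text{if }L/(d\e)\to\infty .
\end{cases}
\]
\end{theorem}

The new ingredient is a rule that averages the solutions of nearby subproblems instead of choosing among them.

\begin{prop}\label{prop:average}
For all $L,\beta,\theta>0$ there is a deterministic $L$-local rule with values in $[-\beta,\beta]$ such that, for every $P$,
\[
R^\e_\phi(f_P;P)\leq R^\e_{\phi,*}(P)+\phi(\beta)+\Gamma(\phi)+\pi\phi(-\beta)\frac{d_p\e}L+\theta .
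\]
\end{prop}

The proof is in Appendix~\ref{app:average}. Both upper bounds use the following observation. Clipping a score to $[-\beta,\beta]$ raises each value of the loss by at most $\phi(\beta)$, so
\begin{equation}\label{eq:clip}
\inf_{|f|\leq\beta}R^\e_\phi(f;P)\leq R^\e_{\phi,*}(P)+\phi(\beta).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:price}]
Apply Proposition~\ref{prop:patch} with $\mathcal I=[-\beta,\beta]$ and $G(t,y)=\phi(-\beta)-\phi(yt)$. Together with \eqref{eq:clip}, this gives the first term of the minimum. Proposition~\ref{prop:average} gives the second.

For the lower bound, fix $P$ and let $\bar\eta=P(y=+1)$. Constant scores show that $R^\e_{\phi,*}(P)\leq C^*_\phi(\bar\eta)$. If the score $f-\alpha$ is not robustly correct on $(x,y)$, then the worst-case loss of $f$ on this example is at least $\phi(y\alpha)$. Therefore
\[
R^\e_\phi(f;P)\geq C_\phi(\bar\eta,\alpha)-\phi(-|\alpha|)\,A^\e(f-\alpha;P),
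\]
and so
\[
R^\e_\phi(f;P)-R^\e_{\phi,*}(P)\geq\gamma_\phi(\alpha)-\phi(-|\alpha|)\,A^\e(f-\alpha;P).
\]
If $f_P$ is an $L$-local rule, then so is $f_P-\alpha$, and Proposition~\ref{prop:hard} gives the claimed bound.

For the two limits, first pass to the limit with $\alpha$ and $\beta$ fixed. Then take the supremum over $\alpha$ and let $\beta\to\infty$.
\end{proof}

For consistent losses we can also identify the rate at long range. Frank \cite{FrankBounds} proves that, under Assumption~\ref{as:phi}, every adversarially consistent loss satisfies
\[
\gamma_\phi(0)\big(R^\e(f;P)-R^\e_*(P)\big)\leq R^\e_\phi(f;P)-R^\e_{\phi,*}(P)
\]
for all $f$ and $P$. Hence $\cE_\phi(L)\geq\gamma_\phi(0)\,\cE(L)$. If $\phi$ is also bounded, as the ramp and shifted sigmoid losses of \cite{FNW} are, then Theorems~\ref{th:main} and~\ref{th:price} give $\cE_\phi(L)=\Theta_\phi(\min(1,d\e/L))$.

\section{One Global Threshold}\label{sec:threshold}

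A convex loss can be minimized at shorter range because it leaves ties unresolved. We now show that all of these ties can be resolved afterwards by a single global choice.

To model a finite amount of global information, let the learner prepare a finite list of $L$-local rules and use whichever is best for $P$. Define
\[
\cE^{\mathrm{list}}(L)=\inf_{K\geq1}\ \inf_{f^1,\dots,f^K}\ \sup_P\ \Big[\min_{k\leq K}\EE R^\e(f^k_P;P)-R^\e_*(P)\Big].
\]
Tuning the threshold of one local score over a grid is a special case.

\begin{theorem}\label{th:list}
Let $L\geq4\e$. For every $p$,
\[
\cE^{\mathrm{list}}(L)\leq\pi\,\frac{d_p\e}L,
\]
and lists formed by thresholding one deterministic score suffice for this bound. For $p=\infty$,
\[
\cE^{\mathrm{list}}(L)\geq\frac1{16}\min\Big(1,\frac{\sqrt d\,\e}L\Big).
\]
\end{theorem}

The lower bound follows from the next proposition, proved in Appendix~\ref{app:ends}. It uses distributions that admit a very good robust classifier but look locally like distributions that admit none.

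\begin{prop}\label{prop:ends}
Let $p=\infty$ and $L\geq4\e$. There is a number $q\geq0$, depending only on $d$ and $L/\e$, with
\[
q\leq\frac12-\frac1{16}\min\Big(1,\frac{\sqrt d\,\e}L\Big)
\qquad\text{and}\qquad
q\leq\exp\Big(-\frac{d\e^2}{16L^2}\Big),
\]
for which the following hold.
\begin{enumerate}
\item[(a)] For every finite list of $L$-local rules and every $\theta>0$, there is a $P$ with $R^\e_*(P)\leq q$ on which every rule in the list has expected adversarial risk at least $1/2-\theta$.
\item[(b)] Every loss satisfying Assumption~\ref{as:phi} has $\cE_\phi(L)\geq C^*_\phi(1/2)-C^*_\phi(q)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:list}]
The lower bound is immediate from Proposition~\ref{prop:ends}(a).

For the upper bound, let $\phi(\alpha)=\max(0,1-\alpha)$. Scores with values in $\{-1,+1\}$ show that $R^\e_{\phi,*}\leq2R^\e_*$. Proposition~\ref{prop:average} with $\beta=1$ gives a score $f_P$ with values in $[-1,1]$ and
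\[
R^\e_\phi(f_P;P)\leq2R^\e_*(P)+2\pi d_p\e/L+\theta .
\]
Let $t_k=-1+(2k-1)/K$ for $1\leq k\leq K$. Fix an example $(x,y)$, and let $u$ be the infimum of $yf_P$ over $B(x,\e)$. Its worst-case hinge loss is $1-u$. The score $f_P-t_k$ can err on this example only if $yt_k\geq u$, which holds for at most a fraction $(1-u)/2+1/K$ of the thresholds. Hence
\[
\min_kR^\e(f_P-t_k;P)\leq\frac1K\sum_kR^\e(f_P-t_k;P)\leq\frac12R^\e_\phi(f_P;P)+\frac1K .
\]
Let $K\to\infty$ and $\theta\to0$.
\end{proof}

Proposition~\ref{prop:ends} also describes the shortest ranges for $\ell_\infty$ attacks. When $L=o(\sqrt d\,\e)$, no finite list of local rules can guarantee to beat chance, even on distributions whose optimal robust accuracy tends to $1$. In the same regime $C^*_\phi(q)\to0$, so a convex loss has $\cE_\phi(L)\to\phi(0)$. This is the guarantee of the score $f\equiv0$.

\section{Conclusion}

Robust classification has a characteristic length scale, and it is $d\e$ rather than $\e$. Below this scale, every local rule can be made exponentially worse than a constant classifier. Choosing an adversarially consistent loss does not help, because the gap that makes it consistent also prevents local minimization. For $p\geq2$, a convex loss with one tuned threshold lowers the scale to $\sqrt d\,\e$, which is optimal for $\ell_\infty$ attacks.

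Three questions remain open. The rule matching Theorem~\ref{th:main} uses local coins, and we do not know whether a deterministic rule does as well. Proposition~\ref{prop:patch} holds for every norm, but our lower bound uses the geometry of $\ell_p$. Finally, we do not know the order of $\cE^{\mathrm{list}}(L)$ for $p<\infty$.

\appendix

\section{Choosing Among Local Solutions: Proof of Proposition~\ref{prop:patch}}\label{app:patch}

Let $r=L/2$ and $Z=\theta\mathbb Z^d$ for a small $\theta>0$. Set
\[
n_-=\inf_x|Z\cap B(x,r-\e)|,\qquad n_+=\sup_x|Z\cap B(x,r+\e)|.
\]
As $\theta\to0$, the ratio $n_-/n_+$ tends to the ratio of volumes $\big(\frac{r-\e}{r+\e}\big)^d$. By convexity, $\log\frac{1+t}{1-t}\leq2t\log3$ for $0\leq t\leq1/2$. Taking $t=2\e/L$ and using $4\log3<5$, we can fix $\theta$ so that
\[
(1-\theta)\,n_-/n_+\geq e^{-5d\e/L}.
\]

For $z\in Z$, let $P_z$ be the restriction of $P$ to $B(z,r-\e)\times\{-1,+1\}$. Choose a Borel function $f_z\colon\Rset^d\to\mathcal I$, depending only on $P_z$, with
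\[
G^\e(f_z;P_z)\geq(1-\theta)\sup_fG^\e(f;P_z).
\]
Let $z(x)$ be the point of $Z\cap B(x,r)$ with the smallest coin, with ties broken in a fixed order. Define $f_P(x)=f_{z(x)}(x)$. This value uses only coins within distance $r$ of $x$ and data within distance $2r$ of $x$, so the rule is $L$-local.

Fix $x$ and $z\in Z\cap B(x,r-\e)$. Consider the event that $z$ has the smallest coin in $B(x,r+\e)$. It has probability at least $1/n_+$, and these events are disjoint for distinct $z$. Every $x'\in B(x,\e)$ satisfies
\[
z\in B(x',r)\subset B(x,r+\e).
\]
On the event above we therefore have $z(x')=z$, so $f_P=f_z$ on all of $B(x,\e)$. Since $G\geq0$, integrating over $(x,y)$ shows that for every competitor $f$,
\[
\EE G^\e(f_P;P)\geq\frac1{n_+}\sum_zG^\e(f_z;P_z)
\geq\frac{1-\theta}{n_+}\sum_zG^\e(f;P_z)
\geq(1-\theta)\frac{n_-}{n_+}\,G^\e(f;P).
\]
The last step uses $\sum_zP_z\geq n_-P$. \qed

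\section{Averaging Local Solutions: Proof of Proposition~\ref{prop:average}}\label{app:average}

We first construct slowly varying weights.

\begin{lemma}\label{lem:weights}
For every $r>0$ there are continuous functions $w_z\geq0$, indexed by $z\in r\mathbb Z^d$, such that $\sum_zw_z=1$, each $w_z(x)$ vanishes for $\|x-z\|_\infty\geq r$, and
\[
\frac12\sum_z|w_z(x)-w_z(x')|\leq\frac\pi{2r}\|x-x'\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\psi(t)=\cos(\pi t/2)$ for $|t|\leq1$ and $\psi(t)=0$ otherwise. Define $u(t)=(\psi(t/r-k))_{k\in\mathbb Z}$. On each interval $[kr,(k+1)r]$, this vector moves along a quarter of a unit circle at speed $\pi/(2r)$. Thus $u(t)$ is a non-negative unit vector, and $u$ is $\pi/(2r)$-Lipschitz.

Let $U(x)=u(x_1)\otimes\dots\otimes u(x_d)$, and let $w_z(x)$ be the square of its entry with index $z/r$. The first two properties follow. Each inner product $\langle u(x_i),u(x_i')\rangle$ lies in $[0,1]$, so
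\[
\|U(x)-U(x')\|_2^2=2-2\prod_i\langle u(x_i),u(x_i')\rangle
\leq\sum_i\|u(x_i)-u(x_i')\|_2^2\leq\frac{\pi^2}{4r^2}\|x-x'\|_2^2 .
\]
Finally, Cauchy--Schwarz gives
\[
\sum_z|w_z(x)-w_z(x')|\leq\|U(x)-U(x')\|_2\,\|U(x)+U(x')\|_2\leq2\|U(x)-U(x')\|_2.\qedhere
\]
\end{proof}

The next lemma is Jensen's inequality with error $\Gamma(\phi)$. Let $\Delta(\alpha)=\phi(\alpha)-\phi(-\alpha)$, a continuous non-increasing function.

\begin{lemma}\label{lem:jensen}
Let $\alpha_1,\dots,\alpha_n\in[-\beta,\beta]$, and let $w_1,\dots,w_n\geq0$ sum to $1$. Let $\alpha$ be the least point of $[-\beta,\beta]$ with $\Delta(\alpha)=\sum_jw_j\Delta(\alpha_j)$. Then
\[
\phi(y\alpha)\leq\sum_jw_j\phi(y\alpha_j)+\Gamma(\phi)\qquad\text{for }y\in\{-1,+1\}.
\]
\end{lemma}

\begin{proof}
The point $\alpha$ exists by continuity and the intermediate value theorem. By its definition, the difference $t=\phi(y\alpha)-\sum_jw_j\phi(y\alpha_j)$ is the same for both labels. Hence, for every $\eta$,
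\[
C_\phi(\eta,\alpha)=t+\sum_jw_jC_\phi(\eta,\alpha_j)\geq t+C^*_\phi(\eta).
\]
Therefore $t\leq\gamma_\phi(\alpha)\leq\Gamma(\phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Use the weights of Lemma~\ref{lem:weights} with $r=Ld^{-1/p}/2$. If $\|x-x'\|\leq\e$, then $\|x-x'\|_2\leq d^{\max(0,1/2-1/p)}\e$, and so
\begin{equation}\label{eq:tv}
\frac12\sum_z|w_z(x)-w_z(x')|\leq\pi\,\frac{d_p\e}L .
\end{equation}
Let $P_z$ be the measure with density $w_z(x)$ with respect to $P$, and let $|P_z|$ be its total mass. Then $\sum_zP_z=P$. Choose a Borel $f_z\colon\Rset^d\to[-\beta,\beta]$, depending only on $P_z$, with
\[
R^\e_\phi(f_z;P_z)\leq\inf_{|f|\leq\beta}R^\e_\phi(f;P_z)+\theta|P_z| .
\]

Define $f_P(x)$ by applying Lemma~\ref{lem:jensen} to the scores $f_z(x)$ and the weights $w_z(x)$, of which only finitely many are nonzero. The result is a monotone function of $\sum_zw_z(x)\Delta(f_z(x))$, so it is Borel. It depends only on the data within $\ell_\infty$ distance $2r$ of $x$, hence within $\ell_p$ distance $L$.

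For $x'\in B(x,\e)$, Lemma~\ref{lem:jensen} and \eqref{eq:tv} give
\[
\phi(yf_P(x'))\leq\sum_zw_z(x')\phi(yf_z(x'))+\Gamma(\phi)
\leq\sum_zw_z(x)\phi(yf_z(x'))+\Gamma(\phi)+\pi\phi(-\beta)\frac{d_p\e}L .
\]
Taking the supremum over $x'$ and integrating yields
\[
R^\e_\phi(f_P;P)\leq\sum_zR^\e_\phi(f_z;P_z)+\Gamma(\phi)+\pi\phi(-\beta)\frac{d_p\e}L .
\]
The sum is at most $\inf_{|f|\leq\beta}R^\e_\phi(f;P)+\theta$, and \eqref{eq:clip} completes the proof.
\end{proof}

\section{Locally Indistinguishable Distributions: Proof of Proposition~\ref{prop:ends}}\label{app:ends}

Let $M=\lfloor L/\e\rfloor+3$, and let $t_k=2\e k$ for $1\leq k\leq M$. Then
\[
t_M-t_1>2(L+\e),\qquad M+1\leq2L/\e .
\]
For signs $y,\sigma,\sigma'$, define a probability measure on $\Rset$ by
\[
\mu_y^{\sigma,\sigma'}=\frac1{2M+2}\Big(\sum_{k=1}^M(\delta_{t_k}+\delta_{-t_k})+\delta_{y\sigma t_1}+\delta_{y\sigma't_M}\Big).
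\]
For $\sigma,\sigma'\in\{-1,+1\}^d$, let $P^{\sigma,\sigma'}$ be the distribution in which $y$ is uniform and, given $y$, the coordinates $x_i$ are independent with laws $\mu_y^{\sigma_i,\sigma_i'}$. All these distributions have the same finite support.

\paragraph{Equal signs admit a good classifier.}
Under $P^{\sigma,\sigma}$, the votes $\sigma_i\sgn x_i$ are independent given $y$. Each equals $y$ with probability $1/2+\kappa$, where
\[
\kappa=\frac1{2M+2}\geq\frac{\e}{4L}.
\]
No attack changes a vote, because $|x_i|\geq2\e$. Let $n=2l+1$ be the largest odd integer at most $d$, so that $n\geq d/2$. Let $q$ be the error probability of the majority of the first $n$ votes. Using this majority and its real multiples as scores gives
\begin{equation}\label{eq:good}
R^\e_*(P^{\sigma,\sigma})\leq q,\qquad R^\e_{\phi,*}(P^{\sigma,\sigma})\leq C^*_\phi(q).
\end{equation}

Hoeffding's inequality gives $q\leq e^{-2n\kappa^2}\leq e^{-d\e^2/(16L^2)}$. For the other bound on $q$, let $H(t)$ be the probability that a $\mathrm{Binomial}(n,1/2+t)$ variable exceeds $n/2$. This function is increasing, with $H(0)=1/2$. For $0\leq t\leq1/(2\sqrt n)$,
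\[
H'(t)=n\binom{2l}l4^{-l}(1-4t^2)^l\geq\frac n{\sqrt{2n}}\,(1-2nt^2)\geq\sqrt{n/8}.
\]
Therefore
\[
\frac12-q=H(\kappa)-\frac12\geq\sqrt{\frac n8}\,\min\Big(\kappa,\frac1{2\sqrt n}\Big)
\geq\frac1{16}\min\Big(1,\frac{\sqrt d\,\e}L\Big).
\]

\paragraph{Opposite signs admit none.}
Suppose that $\sigma'=-\sigma$, and fix a coordinate and a half-line. In absolute value, the atoms of one label on this half-line are $t_1,t_1,t_2,\dots,t_M$. Those of the other label are $t_1,t_2,\dots,t_M,t_M$. Matching the two lists in order pairs atoms at distance at most $2\e$.

The product of these matchings couples the two class-conditional distributions so that paired points are within $\ell_\infty$ distance $2\e$. Both points of a pair can be moved to their midpoint. Hence every score $f$ satisfies
\begin{equation}\label{eq:bad}
R^\e(f;P^{\sigma,-\sigma})\geq\tfrac12,\qquad R^\e_\phi(f;P^{\sigma,-\sigma})\geq C^*_\phi(1/2).
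\end{equation}

\paragraph{A local rule has the same average risk in both cases.}
Fix an example $(x,y)$ in the common support. Its contribution to the expected risk of an $L$-local rule is its mass times its expected worst-case loss. This contribution is determined by the restriction of the distribution to the cube $B(x,L+\e)$.

An interval of length $2(L+\e)$ cannot meet both $\{\pm t_1\}$ and $\{\pm t_M\}$. For each $i$, the restriction of $P^{\sigma,\sigma'}$ to this cube therefore depends on at most one of $\sigma_i$ and $\sigma_i'$, and $x$ determines which. If $\sigma$ is uniformly random, these visible signs are independent and uniform both when $\sigma'=\sigma$ and when $\sigma'=-\sigma$. The average contribution of $(x,y)$ is thus the same in the two cases.

Summing over examples and using \eqref{eq:bad}, we find that for $P=P^{\sigma,\sigma}$,
\begin{equation}\label{eq:same}
\EE_{\sigma,\xi}R^\e(f_P;P)\geq\tfrac12,\qquad\EE_{\sigma,\xi}R^\e_\phi(f_P;P)\geq C^*_\phi(1/2).
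\end{equation}
Together with \eqref{eq:good}, this proves (b).

\paragraph{Lists do not help.}
Consider a list of $K$ rules. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^J$. Let $P$ be the equal mixture of fixed translates of the distributions $P^{\sigma^j,\sigma^j}$, with supports more than $2(L+\e)$ apart. Using the majority classifier separately on each translate shows that $R^\e_*(P)\leq q$.

Fix one rule from the list. By locality, its risk, averaged over the coins, has the form $J^{-1}\sum_jY_j$, where $Y_j\in[0,1]$ depends only on $\sigma^j$. The argument for \eqref{eq:same}, applied to the $j$-th translate, gives $\EE Y_j\geq1/2$. By independence, this risk has standard deviation at most $1/(2\sqrt J)$.

The smallest of the $K$ risks therefore has expectation at least $1/2-K/(2\sqrt J)$. For $J$ large enough, some realization of the signs satisfies (a). \qed

\end{document}
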